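# The Quarter Law: Caption Coverage Determines the AND/OR Gate of Contrastive Vision-Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP scores the prompt "A and B" like an OR gate with a modest AND bonus. We show that the contrastive objective itself can produce this behavior, even with truthful captions, infinite data and unrestricted encoders. Let scenes contain $k$ classes from a large vocabulary, and let captions name $r<k$ of them. For every data distribution of full support, the loss minimizers select one interaction order as the logit scale grows: the least $\ell$ with $\frac{r-\ell}{k-\ell}\le(\frac{\ell}{\ell+1})^2$. The limiting score merely counts matched words exactly when $\frac{r-1}{k-1}\le\frac14$. It is an AND gate for only three pairs $(r,k)$. Below the quarter threshold, with exchangeable classes, the additive encoder is the unique minimizer of a broad class of convex contrastive losses, at every temperature and with or without hard negatives. We extend these results to mixed scene sizes and caption lengths. Finally, we solve a model of cooccurring classes exactly and obtain the OR gate with an AND bonus, with a formula for the bonus.

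## 1. Introduction

Vision-Language Models (VLMs) such as CLIP [1] compare an image with a text through one cosine similarity. Zero-shot multi-label recognition depends on how this number behaves when the text names several objects. Miller et al. [2] measured it for prompts "A and B". Up to offsets and gains, they found that it follows

$$\max(y_A,y_B)+\delta\min(y_A,y_B),\tag{1}$$

where $y_A,y_B\in\{0,1\}$ record which objects are present. Across three datasets and nine backbones, their fitted static bonus $\delta$ lies between 0.35 and 0.64. Their method, SPARC, and its theory take (1) as given.

**VLM: Where Does the Gate Come From?** In (1), $\delta=0$ is OR, $\delta=1$ is additive, and $\delta\to\infty$ is AND after rescaling. Standard theory appears to predict AND. The ideal contrastive logit is a log density ratio [3], which equals $-\infty$ on every false caption. One might therefore expect larger models or harder negatives to remove (1). However, unit vectors at a finite temperature cannot reach this ideal, and the ideal does not say how a half-true caption compares with a wholly false one.

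**Our Approach.** We minimize the population loss over all unit-norm encoders and determine the resulting gate. There are two main findings.

**A. Coverage Sets the Interaction Order.** The fraction of a scene that its caption mentions decides whether the model represents single classes, pairs, triples, or larger groups. At large logit scale, class frequencies and cooccurrence play no role. Below coverage one quarter, the optimum is additive.

**B. Cooccurrence Produces the OR.** At moderate logit scale, the optimum also spends norm on recognizing the context. One matched word already certifies the context, so the second word earns less than the first. This gives (1) with $0\le\delta\le1$.

**Scope.** The results concern global minimizers in unrestricted dimension. We do not analyze training dynamics or run experiments. An additive score can still separate true from false captions by a threshold, so our claims concern the shape of the score rather than noiseless retrieval accuracy.

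### 1.1. Related Work

**Empirical Studies.** Bag-of-words behavior was documented in [4]. Alshehri et al. [5] find that compound scores track the mean of the single-concept scores. In the main fit of [2], the unexplained variance is 0.263 for (1), 0.267 for an additive gate and 0.536 for AND.

**Limits of Dual Encoders.** Kang et al. [6] ask which semantic requirements embeddings can satisfy. Lo [7] shows that ignoring attribute binding is *nearly* optimal when hard negatives are rare. We study conjunction, and show that the additive encoder can be *exactly and uniquely* optimal however frequent hard negatives are.

**Optimal Embeddings.** Additive image features arise in multi-label neural collapse [8] and from axioms of compositional generalization [9]. In both settings each readout concerns one concept. Bangachev et al. characterize zero-loss configurations for one-to-one pairs [10] and compute the optimal margin for the case $r=1$ [11]. When $r=1$, only one interaction order is available. The competition between orders studied here begins at $r=2$.

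**Borrowed Tools.** Margin maximization by exponential-type losses goes back to [12]. Zhao et al. [13] show that, in next-token prediction, the limiting margin problem depends only on the support of the data. Lemma 4 adapts their idea to the CLIP loss. We also use the classical harmonic analysis of the Johnson scheme [14, 15] and the factorization norm [16]. Optimality for a whole class of losses is in the spirit of Cohn and Kumar [17].

## 2. Method

*Setup.* There are $N$ classes. A *scene* $x\subseteq[N]$ lists the classes in an image, and a *caption* $p\subseteq[N]$ lists the classes in a text. Their overlap is $j=|x\cap p|$, and the number of misses is $m=|p\setminus x|$. The pair is *true* if $m=0$ and *false* otherwise.

An *encoder* assigns arbitrary vectors $u_x,v_p$ of norm at most one, in any finite dimension. Its score is $s(x,p)=\langle u_x,v_p\rangle$. One extra coordinate per modality makes all norms equal to one without changing $s$.

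Let $(x_i,p_i)_{i\le B}$ be independent samples from a law $P$, with $B\ge2$. The CLIP loss at logit scale (inverse temperature) $\beta>0$ is

$$L_\beta(s)=\frac12\,\mathbb E\Big[\log\sum_{i=1}^Be^{\beta(s(x_1,p_i)-s(x_1,p_1))}+\log\sum_{i=1}^Be^{\beta(s(x_i,p_1)-s(x_1,p_1))}\Big].\tag{2}$$

### 2.1. The Gate

The *gate* $f(j)$ is the uniform average of $s$ over pairs with overlap $j$. For captions of length two, it matches (1), up to offset and gain, with

$$\delta=\frac{f(2)-f(1)}{f(1)-f(0)}.$$

### 2.2. Interaction Order

Let $|x|=k$ and $|p|=r$. The *additive encoder* uses the unit vectors

$$u_x\propto\mathbf 1_x-\tfrac kN\mathbf 1,\qquad v_p\propto\mathbf 1_p-\tfrac rN\mathbf 1 .$$

An encoder could instead keep one coordinate for each set of $\ell$ classes, and spread its norm evenly over the $\ell$-subsets of $x$ or $p$. Its gate is

$$f_\ell(j)=\binom j\ell\Big/\sqrt{\binom k\ell\binom r\ell}.\tag{3}$$

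The gate $f_1$ is additive and $f_r$ is AND. One wrong word lowers the score by $f_\ell(r)-f_\ell(r-1)$. Passing from $\ell$ to $\ell+1$ multiplies this penalty by $\frac{\ell+1}{\ell}\sqrt{\frac{r-\ell}{k-\ell}}$. The penalty is therefore largest at

$$\ell^*=\min\Big\{\ell\ge1:\ \frac{r-\ell}{k-\ell}\le\Big(\frac{\ell}{\ell+1}\Big)^2\Big\}.\tag{4}$$

This calculation compares only $r$ candidates on one kind of negative. Our theorems show that it predicts the optimum of the full loss over all encoders.

## 3. The Gate of an Optimal VLM

| Caption length | $\ell^*=1$ (additive) | $\ell^*=2$ | $\ell^*=3$ |
|---|---|---|---|
| $r=2$ | $k\ge5$ | $k=3,4$ (**AND**) | none |
| $r=3$ | $k\ge9$ | $5\le k\le8$ | $k=4$ (**AND**) |
| $r=4$ | $k\ge13$ | $7\le k\le12$ | $k=5,6$ |
| large $r$ | $r/k<\frac14$ | $\frac14<r/k<\frac49$ | $\frac49<r/k<\frac9{16}$ |

*Table 1. The selected order. AND requires $r^2>(r-1)^2(k-r+1)$. For $2\le r<k$, this holds only in the three marked cases.*

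We state the results informally here. The Supplementary gives formal statements and proofs.

**Theorem (informal).** *For a large vocabulary and any data law of full support, the optimal gate approaches $f_{\ell^*}$ as $\beta$ grows. With exchangeable classes, no admissible loss produces an order above $\ell^*$ at any temperature. If moreover $k\ge4r-3$, every such loss is uniquely minimized by the additive encoder.*

**Mixed Sizes.** Additivity survives when sizes vary, with the sufficient constant $1/6$ in place of the sharp $1/4$. Theorem 3 holds at every temperature and allows arbitrary other content in images and captions. Theorem 4 holds at large logit scale and allows any law of full support. In particular, suppose captions have one or two words and scenes have up to twelve objects. Then "A and B" becomes additive on scenes of *every* size, including those with only two objects.

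**Theoretical Explanation for the AND Bonus.** SPARC queries pairs of classes that cooccur. We model this with $T$ contexts, each having its own $N$ classes. Theorem 5 finds the optimal logit at every $\beta$:

$$\text{constant}+h\cdot\mathbf 1[\text{same context}]+t\,(y_A+y_B).$$

The gate is exactly OR up to a scale $\beta_0$. Its bonus then rises from 0 to 1 between $\beta_0$ and $\beta_1$, and never reaches $N/(N-2k)$. For example, $T=N=100$ and $k=10$ give $\beta_0\approx4.9$, $\beta_1\approx31.6$, and $\delta=\frac12$ at $\beta\approx18.7$. These numbers illustrate the formula and are not a fit to CLIP.

### 3.1. Methodological Implications

At the additive optimum, the image embedding is affine in the label vector. Every text vector, whether engineered or learned, then gives an affine score. An AND gate has to come from nonlinear processing of the scores, which is where the methods of [2] and [5] operate.

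In the exchangeable model below the threshold, hard negatives leave the optimum unchanged. Longer captions or smaller scenes can change it. This is consistent with the reported benefit of dense captions [18], and Table 1 predicts where the changes occur.

## 4. Conclusions

The absence of an AND gate need not be a failure of training. For sparse captions it is a property of the optimum, with a sharp threshold at coverage one quarter, and cooccurrence turns that optimum into the gate measured in [2]. The best constant for mixed sizes remains open, as does the exact optimum in dimensions far below $N$.

---

# Supplementary Material

## 5. Theory Overview

Sec. 6 gives the assumptions and Sec. 7 the formal statements. Sec. 8 develops the common lemmas and proves Theorem 1. Secs. 9–12 prove the other theorems.

## 6. Preliminaries

Each theorem says which of these assumptions it uses.

**Assumption 1 (fixed sizes).** Scenes are all $k$-subsets of $[N]$ and captions are all $r$-subsets, with $2\le r<k\le N/2$.

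**Assumption 2 (full support).** The support of $P$ is exactly the set of true pairs. We write $\epsilon$ for its least positive probability and $R=\log(2B/\epsilon)$.

**Assumption 3 (admissible loss).** $L$ is a convex function of the score matrix. It is invariant under permutations of $[N]$ and under adding a constant. It is strictly increasing in the score of each false pair.

The loss (2) is admissible for every $\beta$ and $B$ if $P$ is permutation invariant, is supported on true pairs, and has positive marginals. So is the corresponding sigmoid loss with an optimized bias. Adding permutation-invariant softmax or hinge terms for false hard negatives preserves admissibility.

**Scores.** Let $\|s\|$ be the least value of $\max_x\|u_x\|\max_p\|v_p\|$ over factorizations of $s$. This is a norm [16], and the scores of encoders form its unit ball. Concatenating two factorizations adds their scores and their squared vector norms.

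Every encoder embeds isometrically in dimension equal to the number of scenes plus captions, so minimizers exist. A *limit encoder* is a limit, in that dimension, of minimizers of $L_\beta$ along a sequence $\beta\to\infty$.

With positive marginals, $L_\beta$ is strictly convex modulo constants. Indeed, a direction along which it is affine must be constant on every row and every column. If $P$ is invariant under a group, a minimizing score thus differs from its group average by a constant. The two have the same mean, so **the minimizing score is invariant**. The same holds for the large-batch loss $\lim_{B\to\infty}(L_\beta-\log B)$.

**Harmonics.** For $\ell\le N/2$, let $W_\ell$ be the span of the products

$$(y_{i_1}-y_{i_2})(y_{i_3}-y_{i_4})\cdots(y_{i_{2\ell-1}}-y_{i_{2\ell}})\tag{5}$$

with distinct indices. We use the following classical facts [14, 15]. The $W_\ell$ are pairwise non-isomorphic, absolutely irreducible representations of $S_N$. For $n\le N/2$, evaluation at indicator vectors identifies $W_0\oplus\dots\oplus W_n$ with the functions on $n$-subsets.

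Fix a basis of $W_\ell$ that is orthonormal for an invariant inner product. For $\ell\le|x|\le N/2$, let $U_\ell(x)$ be the vector of its values at $x$, scaled to unit length. Put

$$\phi_\ell(x,p)=\langle U_\ell(x),U_\ell(p)\rangle .$$

For given sizes this depends only on $m$, and we also write $\phi_\ell(m)$. The map $U_1$ is the additive encoder.

With $(n)_\ell$ the falling factorial, define

$$\lambda_\ell=\sqrt{\frac{(r)_\ell(N-k)_\ell}{(k)_\ell(N-r)_\ell}},\qquad \mu_\ell=\frac{\ell(N+1-\ell)}{r(N-k)}\lambda_\ell,\qquad g_\ell(m)=\lambda_\ell-\phi_\ell(m).$$

Then $\mu_1=N/\sqrt{rk(N-r)(N-k)}\ge1/\sqrt{rk}$ and $\phi_1=\mu_1(j-rk/N)$. For $1\le\ell<r$,

$$\frac{\mu_{\ell+1}}{\mu_\ell}=\left[\frac{\ell+1}{\ell}\sqrt{\frac{r-\ell}{k-\ell}}\right]\left[\frac{N-\ell}{N+1-\ell}\sqrt{\frac{N-k-\ell}{N-r-\ell}}\right].\tag{6}$$

Both brackets decrease in $\ell$. The second is less than one and tends to one as $N\to\infty$. Put $\kappa=\mu_2/\mu_1$. We obtain three facts.

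- If $k\ge4r-3$, then $\kappa<1$ for all $N\ge2k$. Otherwise $\kappa>1$ for large $N$.
- If $\kappa<1$, then $\mu_\ell\le\kappa\mu_1$ for all $\ell\ge2$.
- For large $N$, $\ell^*$ is the unique maximizer of $\mu_\ell$.

## 7. Formal Theorem Statements

**Theorem 1 (arbitrary data).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\kappa<1$, every limit encoder is the additive encoder, up to a common isometry. At every $\beta$, the gate of any minimizer is uniformly within*

$$\frac{2\big(\sqrt{\binom kr}+7\sqrt{rk}\big)R}{(1-\kappa)\,\beta}$$

*of the gate of the additive encoder.*

*(b) If $\kappa>1$, no limit encoder has an affine gate.*

*(c) Every limit encoder has gate $f_{\ell^*}+O(1/N)$, with a constant depending only on $k$ and $r$.*

**Theorem 2 (arbitrary loss).** *Suppose Assumptions 1 and 3 hold.*

*(a) If $\kappa<1$, the additive encoder is the unique minimizer of $L$, up to a common isometry.*

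*(b) There is $N_0(k,r)$, independent of $L$, such that for $N\ge N_0$ both maps of every minimizing encoder are polynomials of degree at most $\ell^*$ in the indicator vectors.*

The next theorem allows other content. An image is a pair $(\xi,x)$, where the *type* $\xi$ ranges over a finite set and $x$ ranges over the $k_\xi$-subsets of $[N]$. A caption is a pair $(\omega,p)$ with $|p|=r_\omega$. Types may record style, context or objects outside $[N]$, and may be arbitrarily dependent. Permutations act only on $x$ and $p$, and "true" still means $p\subseteq x$.

**Theorem 3 (mixed sizes, arbitrary loss).** *Suppose that every $r_\omega\le r$, and that every $k_\xi$ is zero or lies in $[6r,N/2]$. Under Assumption 3, every minimizer has an affine gate on each block $(\xi,\omega)$. For an admissible CLIP loss, the score itself equals $\theta_0(\xi,\omega)+\theta_1(\xi,\omega)\,|x\cap p|$.*

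**Theorem 4 (mixed sizes, arbitrary data).** *Let scenes be all sets of sizes $1,\dots,k$ and captions all sets of sizes $1,\dots,r$, with $k\ge6r$ fixed and $N\to\infty$. Under Assumption 2, every limit encoder satisfies the following, with constants depending only on $k$ and $r$.*

*(a) On scenes of size $k$, the gate for each caption length is within $O(N^{-1/2})$ of an affine function.*

*(b) If $r=2$, pair captions have $\delta=1+O(N^{-1/2})$ on scenes of each size $2,\dots,k$.*

For the last theorem, take $T\ge2$ contexts with disjoint vocabularies of size $N$. Let $r=2$, $k\ge5$ and $N>2k$. Draw uniformly a context, then a $k$-subset of its vocabulary, then a pair in that subset. Define

$$q=1-\frac1T,\qquad \pi_j=\frac{\binom kj\binom{N-k}{2-j}}{\binom N2},\qquad \rho=\frac{T-1}{T-1+\pi_0},$$

$$D=\frac1{\mu_1}+\frac{2qk}N,\qquad H(t)=\log\frac{(T-1)(D/q-2)}{2\pi_0+\pi_1e^t}.$$

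**Theorem 5 (OR with an AND bonus).** *The function $H$ has a unique root $t_1$, and $t_1>0$. Put $\beta_0=qH(0)$ and $\beta_1=Dt_1$. Every minimizer of the large-batch loss satisfies*

$$\beta s=\mathrm{const}+h\,\mathbf 1[\text{same context}]+tj,\qquad \delta=\frac{t}{t+\rho h},$$

*with the following three regimes.*

*(a) If $\beta\le\beta_0$, then $t=0$, $h=\beta/q$ and $\delta=0$.*

*(b) If $\beta_0\le\beta\le\beta_1$, then $t$ solves $qH(t)+Dt=\beta$ and $h=H(t)$. On this interval, $\delta$ increases continuously from $0$ to $1$.*

*(c) If $\beta>\beta_1$, then $1<\delta<N/(N-2k)$.*

## 8. Proof of Theorem 1

The $\phi_\ell$ are rescaled Hahn polynomials, and the difference identity below is classical. We include a proof.

**Lemma 1.** *Let $1\le\ell\le r\le k\le N/2$. Then $0\le g_\ell(m)\le m\mu_\ell$ for $0\le m\le r$. The upper bound is an equality if $m\le1$ or $\ell=1$.*

*Proof.* By Schur's lemma, the products (5) form a tight frame of $W_\ell$. So $\phi_\ell$ is the kernel $\sum_w w(x)w(p)$, summed over these products $w$ and normalized to have unit diagonal.

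Let $(n_1,n_2,n_3,n_4)=(r-m,\,m,\,k-r+m,\,N-k-m)$ be the sizes of the cells $x\cap p$, $p\setminus x$, $x\setminus p$ and $[N]\setminus(x\cup p)$. A factor of (5) contributes $+1$ if its indices lie in cells 1 and 4. It contributes $-1$ if they lie in cells 2 and 3, and $0$ otherwise. The kernel is therefore $2^\ell M_\ell$, where

$$M_\ell(n_1,n_2,n_3,n_4)=\sum_i(-1)^i\binom\ell i(n_2)_i(n_3)_i(n_1)_{\ell-i}(n_4)_{\ell-i}.$$

Normalizing gives

$$\phi_\ell(m)=\frac{M_\ell}{\sqrt{(k)_\ell(N-k)_\ell(r)_\ell(N-r)_\ell}}=\frac{\lambda_\ell M_\ell}{(r)_\ell(N-k)_\ell}.$$

Suppose $n_3\le n_2+n_4$. Only terms with $i\le n_2$ contribute, and for them $(n_3)_i(n_4)_{\ell-i}\le(n_2+n_4)_\ell$. Vandermonde's identity yields

$$|M_\ell|\le(n_1+n_2)_\ell\,(n_2+n_4)_\ell,\tag{7}$$

and $M_\ell$ equals the right side if $n_2=0$. Hence $\phi_\ell(m)\le\phi_\ell(0)=\lambda_\ell$.

Next, $M_\ell$ is the value at $(1,1,1,1)$ of $\Omega^\ell(X_1^{n_1}X_2^{n_2}X_3^{n_3}X_4^{n_4})$, where $\Omega=\partial_1\partial_4-\partial_2\partial_3$. Let $\Delta=X_1X_4-X_2X_3$. For homogeneous $F$, the product rule gives

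$$\Omega(\Delta F)=\Delta\,\Omega F+(\deg F+2)F.$$

If $\deg F=N-2$, iteration gives $\Omega^\ell(\Delta F)=\Delta\,\Omega^\ell F+\ell(N+1-\ell)\,\Omega^{\ell-1}F$.

The monomials for $m$ and $m+1$ differ by $\Delta F$, with $F=X_1^{n_1-1}X_2^{n_2}X_3^{n_3}X_4^{n_4-1}$. Since $\Delta(1,1,1,1)=0$,

$$\phi_\ell(m)-\phi_\ell(m+1)=\mu_\ell\,\frac{M_{\ell-1}(n_1-1,n_2,n_3,n_4-1)}{(r-1)_{\ell-1}(N-k-1)_{\ell-1}}.$$

For $m<r$ we have $n_3\le k-1\le N-k-1$, so (7) bounds the fraction by one. It equals one if $m=0$ or $\ell=1$. Summing over $m$ finishes the proof. ∎

Any encoder has an expansion $u_x=\sum_\ell A_\ell U_\ell(x)$, $v_p=\sum_\ell B_\ell U_\ell(p)$, with matrices $A_\ell,B_\ell$ that are zero in absent degrees. Regard $a_\ell=A_\ell/\sqrt{\dim W_\ell}$ and $b_\ell=B_\ell/\sqrt{\dim W_\ell}$ as vectors, and set

$$c_\ell=\langle a_\ell,b_\ell\rangle,\qquad e_\ell=\tfrac12\big(\|a_\ell\|^2+\|b_\ell\|^2\big)\ge|c_\ell|.$$

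Let $\bar s$ be the average of $s$ over $S_N$. Its values are those of the gate.

**Lemma 2.** *We have $\sum_\ell\|a_\ell\|^2\le1$, $\sum_\ell\|b_\ell\|^2\le1$ and $\bar s=\sum_\ell c_\ell\phi_\ell$. Conversely, $\sum_\ell c_\ell\phi_\ell$ is the score of an encoder whenever $\sum_\ell|c_\ell|\le1$.*

*Proof.* By Schur's lemma, the uniform average of $U_\ell(x)U_{\ell'}(x)^\top$ is $I/\dim W_\ell$ if $\ell=\ell'$, and zero otherwise. So $\sum_\ell\|a_\ell\|^2$ is the mean of $\|u_x\|^2$, and likewise for captions. The group average of $A_\ell^\top B_{\ell'}$ is $c_\ell I$ if $\ell=\ell'$, and zero otherwise. This gives $\bar s$. The converse holds because $\|\phi_\ell\|\le1$. ∎

**Lemma 3.** *Under Assumption 1, an encoder with $c_1=1$ is the additive encoder, up to a common isometry.*

*Proof.* Equality in Cauchy–Schwarz gives $A_1=B_1$, all other components vanish, and all vectors have norm one. View $G=A_1^\top A_1-I$ as a symmetric matrix on $\mathbf 1^\perp$, extended by $G\mathbf 1=0$. Then $\mathbf 1_p^\top G\mathbf 1_p=0$ for every caption $p$.

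Fix $a\ne b$. Comparing the captions $S\cup\{a\}$ and $S\cup\{b\}$ gives

$$G_{aa}-G_{bb}+2\sum_{c\in S}(G_{ac}-G_{bc})=0$$

for every $(r-1)$-set $S$ avoiding $a$ and $b$. So $G_{ac}-G_{bc}$ has one value $t$ for all $c\notin\{a,b\}$, and $G_{aa}-G_{bb}=-2(r-1)t$. The relation $G\mathbf 1=0$ gives $G_{aa}-G_{bb}=-(N-2)t$. As $N>2r$, we get $t=0$.

Thus $G$ has constant diagonal and constant off-diagonal entries. It is a multiple of the identity on $\mathbf 1^\perp$, and $\mathbf 1_p^\top G\mathbf 1_p=0$ makes it zero. ∎

A matrix has *margin* $\mu$ if it equals a constant $\theta$ on true pairs and is at most $\theta-\mu$ on false pairs. Let $\mu^*>0$ be the largest margin subject to $\|s\|\le1$. Let $Q$ be the largest number of true captions of a scene.

**Lemma 4.** *In the setting of Theorem 1 or 4, put $\Gamma=(\beta-\sqrt QR)\mu^*$ and suppose $\Gamma\ge7R$. For every minimizer, every true $(x,p)$ and every false $(x,p')$,*

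$$\beta\big(s(x,p)-s(x,p')\big)\ge\Gamma-5R.$$

*Moreover, every limit encoder has margin $\mu^*$.*

*Proof.* Let $w(x,p)=P(x,p)/(P(x)P(p))$. On true pairs, $\epsilon\le w\le1/\epsilon$.

Shuffle the captions of a batch. Given $x_1$ and the shuffled list, the partner of $x_1$ is in position $i$ with probability $\alpha_i\propto w(x_1,p_i)$, as in [3]. Let $\sigma_i\propto e^{\beta s(x_1,p_i)}$ be the model's softmax. The first logarithm in (2) then has expectation $\mathrm{const}+\mathbb E\,\mathrm{KL}(\alpha\|\sigma)$. The divergence does not depend on the order of the list. The second logarithm is analogous.

Let $z^\circ$ equal $\log w$ on true pairs and zero elsewhere. Factoring it as its rows times the identity gives $\|z^\circ\|\le\sqrt QR$. Choose $s^*$ in the unit ball with margin $\mu^*$. The logits $z^\circ+(\beta-\sqrt QR)s^*$ are feasible. For them, each divergence equals

$$\log\Big(1+\frac{\text{softmax mass on false pairs}}{\text{softmax mass on true pairs}}\Big)\le\frac B\epsilon e^{-\Gamma}.$$

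At a minimizer, each of the two expected divergences is therefore at most $e^{R-\Gamma}$.

Fix a true pair $(x,p)$ and any caption $p'$. The event $\{(x_1,p_1)=(x,p),\ p_2=p'\}$ has probability at least $\epsilon^2$. So some batch in it has $\mathrm{KL}(\alpha\|\sigma)\le e^{3R-\Gamma}\le e^{-4R}$. In that batch $\alpha_1\ge\epsilon^2/B\ge2e^{-2R}$, and Pinsker's inequality gives $\sigma_1\ge e^{-2R}$. Hence

$$\beta\big(s(x,p')-s(x,p)\big)=\log(\sigma_2/\sigma_1)\le2R+\log\sigma_2 .$$

If $(x,p')$ is false, then $\alpha_2=0$, so $\sigma_2\le-\log(1-\sigma_2)\le\mathrm{KL}(\alpha\|\sigma)\le e^{3R-\Gamma}$. This proves the first claim.

If $(x,p')$ is true, the bound $\sigma_2\le1$ shows that the two scores differ by at most $2R/\beta$. The same holds for true pairs sharing a caption. The bipartite graph of true pairs is connected, so all true scores agree in the limit. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give

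$$f(r)-f(r-1)=\sum_{\ell=1}^r c_\ell\mu_\ell .\tag{8}$$

The left side bounds any margin of $s$ from above.

(a) If $\kappa<1$, then (8) is at most $\mu_1\big(1-(1-\kappa)(1-c_1)\big)$. The score $\phi_1$ has margin $\mu_1$, so $\mu^*=\mu_1$. By Lemma 4 every limit encoder has $c_1=1$, and Lemma 3 applies.

At finite $\beta$ with $\Gamma\ge7R$, average the inequality of Lemma 4 uniformly over $x$, true $p$, and $p'$ with one miss. This gives

$$(1-\kappa)(1-c_1)\le\big(\sqrt Q+5/\mu_1\big)R/\beta .$$

Since $|\bar s-\phi_1|\le2(1-c_1)$ entrywise and $Q=\binom kr$, the stated bound follows. If $\Gamma<7R$, the stated bound exceeds 2 and holds trivially.

(b) For $0<t<\frac12$, consider $(1-t)\phi_1+t\phi_2$. Its drop at one miss exceeds $\mu_1$. Its drop at two or more misses is at least $2(1-t)\mu_1>\mu_1$. So $\mu^*>\mu_1$. The $\phi_\ell$ are linearly independent, because as functions of $p$ they lie in distinct $W_\ell$. An affine gate thus has $c_\ell=0$ for $\ell\ge2$, and (8) bounds its margin by $\mu_1$.

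(c) The formula for $M_\ell$ gives $\phi_\ell=f_\ell(j)+O(1/N)$. It suffices to show $c_{\ell^*}=1-O(1/N)$.

If $\ell^*<r$, then $\binom{r-m}{\ell^*}<\binom{r-1}{\ell^*}$ for $m\ge2$. So $\phi_{\ell^*}$ has margin $\mu_{\ell^*}$ for large $N$. This is the unique largest $\mu_\ell$, and (8) forces $c_{\ell^*}=1$.

If $\ell^*=r$, then $\phi_r$ has margin $\mu_r-O(1/N)$. By (6), for large $N$ the value $\mu_r$ exceeds every other $\mu_\ell$ by a positive constant. Now (8) forces $c_r=1-O(1/N)$. ∎

## 9. Proof of Theorem 2

Convexity and invariance give $L(\bar s)\le L(s)$. By Assumption 3, $L(\bar s)$ is a strictly decreasing function of the drops $\sum_{\ell\ge1}c_\ell g_\ell(m)$, for $m=1,\dots,r$.

(a) By Lemma 1, the drop at $m$ is at most $m\mu_1\big(1-(1-\kappa)(1-c_1)\big)$. The additive encoder attains $m\mu_1$ for all $m$ at once. So it is a minimizer, every minimizer has $c_1=1$, and Lemma 3 applies.

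(b) We claim that for large $N$,

$$0\le g_\ell(m)<g_{\ell^*}(m)\qquad(\ell^*<\ell\le r,\ 1\le m\le r).$$

For $m=1$ this says $\mu_\ell<\mu_{\ell^*}$. For $m\ge2$, use

$$\lim_{N\to\infty}\frac{g_\ell(m)}{\mu_\ell}=\sum_{i=0}^{m-1}\frac{(r-1-i)_{\ell-1}}{(r-1)_{\ell-1}}.$$

Each term is nonincreasing in $\ell$. The term $i=1$ equals $\frac{r-\ell}{r-1}$ and is strictly decreasing. This proves the claim. The same limit shows $g_{\ell^*}(m)>0$ for large $N$, also when $\ell^*=r$.

For each $\ell^*<\ell\le k$, replace the term $c_\ell\phi_\ell$ of $\bar s$ by $e_\ell\phi_{\ell^*}$, reading the old term as zero when $\ell>r$. The result is feasible by Lemma 2. Every drop strictly increases unless all these $e_\ell$ vanish. So they vanish at a minimizer. ∎

## 10. Proof of Theorem 3

Expand each type separately, obtaining vectors $a_\ell(\xi)$ and $b_\ell(\omega)$. Lemma 2 applies on each block. Put

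$$\eta(\xi)=\sum_{\ell\ge2}\|a_\ell(\xi)\|^2,\qquad \eta(\omega)=\sum_{\ell\ge2}\|b_\ell(\omega)\|^2,\qquad \chi=\frac16+\frac2{\sqrt6}<1.$$

Different blocks may need different true scores. We therefore remove the high degrees while keeping every true score fixed.

**Lemma 5.** *In the setting of Theorem 3, for any encoder there is another of the form*

$$u'=\big(a_0'(\xi),\ a_1'(\xi)\otimes U_1(x)\big),\qquad v'=\big(b_0'(\omega),\ b_1'(\omega)\otimes U_1(p)\big),$$

*with second component zero for an empty set. Its score equals $\bar s$ on true pairs and is at most $\bar s$ on false pairs. Its squared norms are at most $1-(1-\chi)\eta(\xi)$ and $1-(1-\chi)\eta(\omega)$.*

*Proof.* The vectors $\bigoplus_\ell a_\ell(\xi)\otimes U_\ell(x)$ and $\bigoplus_\ell b_\ell(\omega)\otimes U_\ell(p)$ realize $\bar s$. Keep degrees 0 and 1. Drop the degrees that no caption has.

Fix a remaining $\ell\ge2$. Only types of size at least $\ell$ are involved. Write $\nu_\ell=\|a_\ell(\xi)\|\,\|b_\ell(\omega)\|\ge|c_\ell|$. Replace $c_\ell\phi_\ell=c_\ell\lambda_\ell-c_\ell g_\ell(m)$ by

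$$\tau_\ell=c_\ell\lambda_\ell-\tfrac12(c_\ell+\nu_\ell)\mu_\ell\,m .$$

Since $\frac12(c_\ell+\nu_\ell)\ge\max(c_\ell,0)$, Lemma 1 gives $\tau_\ell\le c_\ell\phi_\ell$, with equality at $m=0$.

Put $w=\ell(N+1-\ell)/N\le\ell$. Substituting $m=(\lambda_1-\phi_1)/\mu_1$ gives

$$\tau_\ell=\Big(1-\frac w2\Big)\lambda_\ell c_\ell-\frac w2\lambda_\ell\nu_\ell+\frac w2\frac{\lambda_\ell}{\lambda_1}c_\ell\phi_1+\frac w2\frac{\lambda_\ell}{\lambda_1}\nu_\ell\phi_1 .$$

Each of $c_\ell$, $\nu_\ell$, $c_\ell\phi_1$ and $\nu_\ell\phi_1$ has a factorization of the required form, with norms $\|a_\ell(\xi)\|$ and $\|b_\ell(\omega)\|$.

Let $\lambda=1/\sqrt6$. The size condition gives $\lambda_\ell\le\lambda^\ell$ and $\lambda_\ell/\lambda_1\le\lambda^{\ell-1}$ on all the blocks involved. Each of these two coefficients is a positive function of $k_\xi$ times a positive function of $r_\omega$. Rescale the two factors so that each is at most the square root of the bound, and absorb them into the vectors.

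Concatenating the four terms multiplies $\|a_\ell(\xi)\|^2$ and $\|b_\ell(\omega)\|^2$ by at most

$$\Big(\Big|1-\frac w2\Big|+\frac w2\Big)\lambda^\ell+w\lambda^{\ell-1}\le(\ell-1)\lambda^\ell+\ell\lambda^{\ell-1}\le\lambda^2+2\lambda=\chi .$$

Summing over $\ell$ gives the norm bounds. ∎

*Proof of Theorem 3.* Apply Lemma 5 to a minimizer. The new encoder is also a minimizer.

Suppose $\eta(\xi)>0$ and $\eta(\omega)>0$ for some block. Both types now have norm strictly below one. Using new coordinates for these two types only, add a small positive multiple of $-m$ to this block. This strictly lowers the loss, a contradiction.

So $c_\ell(\xi,\omega)=0$ for all $\ell\ge2$ and all blocks, and every gate is affine. For the CLIP loss, $s=\bar s$ by Sec. 6. ∎

## 11. Proof of Theorem 4

By Lemma 4, a limit encoder has margin $\mu^*$, with some true score $\theta$. Restrict it to scenes of size $k$ and apply Lemma 5. There is one image type, and one caption type for each length $n$. The new score is $\theta-t_nm$, where $t_n\ge\mu^*$. Also $nt_n\le2$, because scores lie in $[-1,1]$.

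Extend the new image encoder to smaller scenes by replacing $U_1(x)$ with

$$\Big(\mathbf 1_x-\frac{|x|}N\mathbf 1\Big)\Big/\sqrt{k(N-k)/N}.$$

This vector has norm at most one. Call the resulting encoder $\mathcal E$. Its score on all pairs is

$$\theta-t_nm+nt_n(k-|x|)/N .$$

The last term has rank one and norm at most $2k/N$. Subtracting it leaves a matrix of margin $\mu^*$.

(a) Let $\eta$ be the value of $\eta(\xi)$ for scenes of size $k$. The corrected matrix has norm at most $\sqrt{1-(1-\chi)\eta}+2k/N$. Its norm is at least one, since otherwise rescaling would beat $\mu^*$. Hence $(1-\chi)\eta\le4k/N$. For each caption length, Cauchy–Schwarz gives $\sum_{\ell\ge2}|c_\ell|\le\sqrt\eta$. This proves (a).

(b) Now let $\eta$ be the value of $\eta(\omega)$ for pair captions. Consider the vectors

$$u_x=(1,\mathbf 1_x)/\sqrt{k+1},\qquad v_p=(1-|p|,\mathbf 1_p).$$

Their score is $(1-m)/\sqrt{k+1}$. Their squared norms are at most one for scenes and single words, and equal three for pairs. In particular, $\mu^*\ge1/\sqrt{3(k+1)}$.

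Put $\varepsilon=(1-\chi)\eta/3$. Concatenate $\sqrt\varepsilon$ times these vectors with $\sqrt{1-\varepsilon}$ times $\mathcal E$. Pair captions then have squared norm at most $(1-\varepsilon)(1-3\varepsilon)+3\varepsilon\le1$, so the result is an encoder. After subtracting the rank-one term, maximality of $\mu^*$ gives

$$(1-\varepsilon)\mu^*+\frac{\varepsilon}{\sqrt{k+1}}\le\Big(1+\frac{2k}N\Big)\mu^* .$$

Applying (8) to the block of sizes $(k,2)$ gives $\mu^*\le\mu_1$, and $\mu_1\to1/\sqrt{2k}<1/\sqrt{k+1}$. Therefore $\varepsilon$ and $\eta$ are $O(1/N)$.

On scenes of any size from $2$ to $k$, the pair gate is an affine function plus $c_2\phi_2$, with $|c_2|\le\sqrt\eta$. Also $f(2)-f(1)\ge\mu^*\ge1/\sqrt{3(k+1)}$. Hence $\delta=1+O(N^{-1/2})$. ∎

## 12. Proof of Theorem 5

**Reduction to one variable.** By Sec. 6, a minimizing score is invariant under permutations of the contexts and of the classes within each context. Expand the encoder in each context $z$. For $\ell=1,2$, let $c_\ell$ be the mean over $z$ of $\langle a_\ell(z),b_\ell(z)\rangle$. Let

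$$c_0=\mathbb E_z\langle a_0(z),b_0(z)\rangle-\langle\mathbb E_za_0(z),\mathbb E_zb_0(z)\rangle .$$

Cauchy–Schwarz gives $|c_0|+|c_1|+|c_2|\le1$. Every such triple is feasible: use a regular simplex for the contexts and orthogonal copies of $U_1$ and $U_2$.

Within a context, the drop from the true score is $c_1g_1(m)+c_2g_2(m)$. Across contexts, the score is the mean of $\langle a_0(z),b_0(z')\rangle$ over $z\ne z'$, so the drop is $c_0/q+c_1\lambda_1+c_2\lambda_2$.

Since $k\ge5$, we have $0\le g_2(m)<g_1(m)$ for $m\ge1$, and $\lambda_2<\lambda_1$. Replacing the triple by $(|c_0|,1-|c_0|,0)$ lowers no drop, and raises some drop unless the triple is unchanged. A minimizer therefore has $c_2=0$, $c_0,c_1\ge0$ and $c_0+c_1=1$.

The logits thus have the stated form, with $t=\beta c_1\mu_1$ and $h=\beta c_0/q-2kt/N$. The constraints become

$$qh+Dt=\beta,\qquad 0\le t\le\beta\mu_1 .$$

The upper bound on $t$ is equivalent to $h\ge-2kt/N$.

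**The gate.** Pairs with $j\ge1$ share a context. Among pairs with $j=0$, a fraction $\rho$ do not. So $\beta(f(2)-f(1))=t$ and $\beta(f(1)-f(0))=t+\rho h$. This gives the formula for $\delta$.

**The optimum.** The large-batch loss equals $\log(G/T)$, where

$$G=\pi_2+\pi_1e^{-t}+\pi_0e^{-2t}+(T-1)e^{-h-2t}.$$

The mean number of misses within a context is $2\pi_0+\pi_1=2(1-k/N)=\lambda_1/\mu_1$. As $\lambda_1<1$, it follows that

$$\frac Dq-2=\frac{1/q-\lambda_1}{\mu_1}>0,\qquad H(0)=\log\Big(1+T\Big(\frac1{\lambda_1}-1\Big)\Big)>0 .$$

Also $-1<H'<0$ and $H(t)\to-\infty$. So $H$ has a unique root $t_1>0$, and $\psi(t)=qH(t)+Dt$ increases strictly to infinity, with $\psi(0)=\beta_0$ and $\psi(t_1)=\beta_1$.

Along the constraint $h=(\beta-Dt)/q$,

$$\frac{dG}{dt}=e^{-2t}\,(2\pi_0+\pi_1e^t)\,\big(e^{H(t)-h}-1\big).$$

This has the sign of $\psi(t)-\beta$. Hence $t=0$ if $\beta\le\beta_0$, which proves (a). Otherwise $t=\min(\psi^{-1}(\beta),\beta\mu_1)$.

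If $\beta_0\le\beta\le\beta_1$, the point $t=\psi^{-1}(\beta)$ has $h=H(t)\ge0$, so it is feasible. As $\beta$ increases, $t$ rises from $0$ to $t_1$ and $h$ falls to $0$. This proves (b).

If $\beta>\beta_1$, then either $h=H(t)$ with $t>t_1$, or $h=-2kt/N$. In both cases $-2kt/N\le h<0$. Since $0<\rho<1$, this proves (c). ∎
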